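\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,times,hyperref}
\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{cor}[dfn]{Corollary}
\newtheorem{prop}[dfn]{Proposition}
\theoremstyle{definition}
\newtheorem{exm}[dfn]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\mem}{\mathfrak{m}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\artanh}{artanh}
\allowdisplaybreaks

\title{The Memory Cost of Large Step Sizes in Three-Operator Splitting with Constant Inertia}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
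\noindent Iyiola, Jolaoso and Shehu proved that Davis--Yin splitting with two constant inertial terms converges weakly for step sizes $\gamma<2\eta$, where $\eta$ is the cocoercivity constant. We ask how many inertial terms, with constant real coefficients and a constant positive relaxation parameter, are needed at larger step sizes to guarantee weak convergence on every solvable problem from all starting points. Let $\gamma/\eta=12+8\sqrt2-\varepsilon$. As $\varepsilon\downarrow0$, the least number of terms is
\[
\exp\Big(\frac{2^{1/4}\pi^2(3+2\sqrt2)+o(1)}{\sqrt\varepsilon}\Big)
\]
for monotone inclusions. When the three operators are subdifferentials of convex functions, it is only $\varepsilon^{-p+o(1)}$, where $p=\pi/\big(2\arctan\sqrt{2\sqrt2-2}\big)=2.127\ldots$. No number of terms suffices if $\varepsilon\le0$. The lower bounds come from linear problems in $\R^2$ and $\R^4$. The methods that match them converge on all problems of the respective class, linear or not, in every real Hilbert space.
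\end{abstract}

\section{Introduction}

\noindent Let $H$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. A map $C:H\to H$ is $\eta$-cocoercive, where $\eta>0$, if $\langle Cx-Cy,x-y\rangle\ge\eta\|Cx-Cy\|^2$ for all $x,y\in H$. The resolvent of a maximal monotone operator $A$ is $J_A=(I+A)^{-1}$. We study the problem
\begin{equation}\label{prob}
\text{find } x\in H \text{ such that } 0\in Ax+Bx+Cx,
\end{equation}
where $A,B$ are maximal monotone, $C$ is $\eta$-cocoercive, and a solution exists. Let $\cM$ be the class of all such problems, in all real Hilbert spaces. Let $\cS$ be the subclass in which $A,B,C$ are subdifferentials of proper lower semicontinuous convex functions.\\

\noindent Davis and Yin \cite{DY} introduced the operator
\[
T=I-J_{\gamma B}+J_{\gamma A}(2J_{\gamma B}-I-\gamma CJ_{\gamma B}).
\]
For every $\gamma>0$, the solution set of \eqref{prob} is $J_{\gamma B}(\Fix T)$. They proved that $T$ is averaged when $\gamma<2\eta$, and Huang, Ryu and Yin \cite{HRY} showed that their averagedness constant is sharp. Dao and Phan \cite{DP} and Arag\'on-Artacho and Torregrosa-Bel\'en \cite{AT} later proved convergence of $x_{n+1}=x_n+\rho(Tx_n-x_n)$ for $\gamma<4\eta$ and $0<\rho<2-\gamma/(2\eta)$. To our knowledge, $4\eta$ is the largest published step size bound for this iteration and its inertial variants, on either class.\\

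\noindent Motivated by examples of Poon and Liang \cite{PL}, Iyiola, Jolaoso and Shehu \cite{IJS} added two inertial terms. Their method is the case $m=2$ of
\begin{equation}\label{alg}
\begin{cases}
y_n=x_n+\sum_{j=1}^m\theta_j(x_{n+1-j}-x_{n-j}),\\
w_n=J_{\gamma B}y_n,\\
z_n=J_{\gamma A}(2w_n-y_n-\gamma Cw_n),\\
x_{n+1}=y_n+\rho(z_n-w_n),
\end{cases}\qquad n\ge0,
\end{equation}
with $0\le\theta_1<1$ and $\theta_2\le0$. Under further inequalities on $\theta_1,\theta_2,\rho$, they prove weak convergence for $\gamma<2\eta$. Their experiments compare it with the non-inertial method of \cite{AT} run at $\gamma=3.9\eta$, which lies outside their own range. This raises the question of how much inertial memory a given step size requires.

\begin{dfn}
Parameters $\theta_1,\dots,\theta_m\in\R$ and $\rho>0$ are \emph{convergent at ratio $\kappa$} on a class if, for every problem in the class, every $\gamma\in(0,\kappa\eta]$ and all $x_{-m},\dots,x_0\in H$, the sequence $\{x_n\}$ in \eqref{alg} converges weakly to a point of $\Fix T$. We write $\mem_\cM(\kappa)$ and $\mem_\cS(\kappa)$ for the least $m$ for which such parameters exist, with value $\infty$ if there is none.
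\end{dfn}

\noindent\textbf{Our contribution.} Put $\sigma=1+\sqrt2$, $\kappa_*=4\sigma^2=12+8\sqrt2$ and $\phi=\arctan\sqrt{2/\sigma}$. We prove that, as $\varepsilon\downarrow0$,
\begin{equation}\label{main}
\log\mem_\cM(\kappa_*-\varepsilon)\sim\frac{2^{1/4}\pi^2\sigma^2}{\sqrt\varepsilon},\qquad
\log\mem_\cS(\kappa_*-\varepsilon)\sim\frac{\pi}{2\phi}\log\frac1\varepsilon .
\end{equation}
Both quantities are infinite for $\kappa\ge\kappa_*$. Thus the two classes have the same limiting step size, but approaching it costs exponential memory for monotone inclusions and polynomial memory for convex minimization. In both cases linear problems already determine the leading constant. We also show that two terms in the range used in \cite{IJS} cannot reach $\gamma=(2+\sqrt7)\eta$ on $\cM$.\\

\noindent\textbf{Related techniques.} Testing $T$ on complex scalars is the approach of \cite{HRY,LYR}; see \cite{YR} for convex problems. The use of conformal maps to design multi-step methods for linear equations goes back at least to \cite{NV}. Our convergence proof uses multipliers of Zames--Falb type \cite{ZF,WB} and the homotopy argument of Megretski and Rantzer \cite{MR}; multipliers were brought to the analysis of optimization methods in \cite{LRP}. For $\kappa=\gamma/\eta>4$, the operator $I-T$ is $(\kappa/4-1)$-cohypomonotone, and its Lipschitz constant can be at least $\kappa$. The nested-loop methods of \cite{AKW} need the product of these constants to be below $1$, which forces $\kappa<2+2\sqrt2$. What makes \eqref{main} sharp is that we give each of the three operators its own multiplier and let it vary slowly with the logarithm of the frequency.\\

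\noindent\textbf{Outline.} Section \ref{sec:pre} contains three auxiliary lemmas. Section \ref{sec:main} constructs the methods and proves the upper bounds in \eqref{main}. Section \ref{sec:ex} gives the examples and the lower bounds, and Section \ref{sec:fin} concludes.

\section{Preliminaries}\label{sec:pre}

\noindent After multiplying the three operators by $\gamma$, we may assume that $\gamma=1$ and that $C$ is $1/\kappa$-cocoercive. Put $k=\kappa/4$. We use standard facts on monotone operators from \cite{BC}. In particular, $A\mapsto R_A=2J_A-I$ is a bijection from the maximal monotone operators onto the nonexpansive maps. For $y\in H$, put
\begin{equation}\label{bcg}
b=R_By,\qquad c=CJ_By,\qquad g=2Ty-y=R_A(b-c)-c,
\end{equation}
and
\begin{equation}\label{pairs}
\begin{gathered}
(a_A,a_A^*)=(b+g,\ b-g-2c),\qquad (a_B,a_B^*)=(y+b,\ y-b),\\
(a_C,a_C^*)=\big(y+b-c/(2k),\ 2c\big).
\end{gathered}
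\end{equation}
These pairs are twice a point of the graph of $A$, of $B$, and of $(C^{-1}-I/\kappa)^{-1}$, respectively. All three graphs are monotone. On $\cS$ they are graphs of subdifferentials: if $C=\nabla\varphi$, then $\varphi^*-\|\cdot\|^2/(2\kappa)$ is convex \cite[Theorem 18.15]{BC}.

\begin{lem}\label{lem:lag}
Let $M$ be monotone with $0\in M0$, and let $a,a^*\in\ell^2(\mathbb Z;H)$ satisfy $a_n^*\in Ma_n$. Put $S_l=\sum_n\langle a_n-a_{n-l},a_n^*\rangle$. Then $S_l+S_{-l}\ge0$. If $M$ is the subdifferential of a convex function, then $S_l\ge0$.
\end{lem}

\begin{proof}
We have $S_l+S_{-l}=\sum_n\langle a_n-a_{n-l},a_n^*-a_{n-l}^*\rangle$. If $M=\partial\varphi$ with $\varphi(0)=0$, then $0\le\varphi(a_n)\le\langle a_n,a_n^*\rangle$ is summable, and $S_l\ge\sum_n(\varphi(a_n)-\varphi(a_{n-l}))=0$.
\end{proof}

\begin{lem}\label{lem:fourier}
Let $\varphi:\R\to\C$ be smooth and $2\pi$-periodic, with $\varphi(-\omega)=\overline{\varphi(\omega)}$ and $|\omega^j\varphi^{(j)}(\omega)|\le\beta$ for $|\omega|\le\pi$ and $j=1,2,3$. For $l\ne0$, the $l$-th Fourier coefficient of $|1-e^{i\omega}|\varphi(\omega)$ is real and equals
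\[
-\frac{\re\varphi(1/l)+O(\beta)}{\pi(l^2-1/4)},
\]
with an absolute implied constant.
\end{lem}

\begin{proof}
On $[0,2\pi]$ the function is $\Pi=2\sin(\omega/2)\varphi$, and
\[
G:=\Pi''+\Pi/4=2\cos(\omega/2)\varphi'+2\sin(\omega/2)\varphi''.
\]
Two integrations by parts and the symmetry of $\varphi$ give
\[
\pi(l^2-\tfrac14)\widehat\Pi_l=-\varphi(0)-\re\int_0^\pi Ge^{-il\omega}\,d\omega.
\]
On $(0,\pi]$ we have $G=O(\beta/\omega)$, $G'=O(\beta/\omega^2)$ and $G=(\varphi+\omega\varphi')'+O(\beta)$. One more integration by parts shows that the integral over $[1/|l|,\pi]$ is $O(\beta)$. On $[0,1/|l|]$, replacing $e^{-il\omega}$ by $1$ costs $O(\beta)$, and $\int_0^{1/|l|}G=\varphi(1/|l|)-\varphi(0)+O(\beta)$.
\end{proof}

\begin{lem}\label{lem:weak}
Let $\rho=1$ and $a_0:=1-\sum_j\theta_j>0$. Suppose that the iterates \eqref{alg} satisfy $\sum_n\|x_{n+1}-x_n\|^2<\infty$. Then there is $y^*\in\Fix T$ such that
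\begin{itemize}
\item[\rm(i)] $x_n\rightharpoonup y^*$;
\item[\rm(ii)] $w_n$ and $z_n$ converge weakly to the solution $J_By^*$ of \eqref{prob};
\item[\rm(iii)] $\sum_n\|w_n-z_n\|^2<\infty$ and $\sum_n\|Cw_n-CJ_By^*\|^2<\infty$.
\end{itemize}
\end{lem}

\begin{proof}
Put $r_n=w_n-z_n=y_n-x_{n+1}$ and $\bar x_n=(x_n-\sum_j\theta_jx_{n-j})/a_0$. Then $\bar x_{n+1}=\bar x_n-r_n/a_0$. The sequences $r_n$, $y_n-x_n$ and $\bar x_n-y_n$ are fixed linear combinations of shifted increments, so they are square summable.

Let $y\in\Fix T$, $\bar c=CJ_By$ and $d_n=Cw_n-\bar c$. Adding the monotonicity inequalities for $A,B$ and the cocoercivity inequality for $C$ gives
\[
0\le\langle r_n,y_n-y\rangle-\|r_n\|^2+\langle r_n,d_n\rangle-\|d_n\|^2/\kappa .
\]
Hence $\|d_n\|^2/(2\kappa)\le\langle r_n,y_n-y\rangle+\kappa\|r_n\|^2/2$, and
\[
\|\bar x_{n+1}-y\|^2\le\|\bar x_n-y\|^2-\|d_n\|^2/(a_0\kappa)+\epsilon_n,\qquad \sum_n|\epsilon_n|<\infty.
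\]
So $\|\bar x_n-y\|$ converges and $\sum_n\|d_n\|^2<\infty$.

Let $(\bar y,\bar w)$ be a weak cluster point of the bounded sequence $(y_n,w_n)$. The operator $(z,u)\mapsto(Az+\bar c+u)\times(B^{-1}u-z)$ is maximal monotone. At $(z_n,y_n-w_n)$ it takes the value $(r_n-d_n,r_n)$, which tends to $0$. Maximal monotone graphs are sequentially weak--strong closed. Therefore $\bar y-\bar w\in B\bar w$, $\bar w-\bar y-\bar c\in A\bar w$ and $C\bar w=\bar c$. This says that $\bar w=J_B\bar y$ and $\bar y\in\Fix T$. Opial's lemma gives (i), and (ii) and (iii) follow.
\end{proof}

\section{Main Contributions}\label{sec:main}

\subsection{Motivation from Linear Problems}

\noindent Write $y_n=\sum_{j=1}^{m+1}f_jx_{n+1-j}$ and $f(\zeta)=\sum_jf_j\zeta^j$. Then
\begin{equation}\label{filter}
1-f(\zeta)=(1-\zeta)\Big(1-\sum_{j=1}^m\theta_j\zeta^j\Big),\qquad f'(1)=1-\sum_j\theta_j.
\end{equation}
Choosing the inertial parameters is the same as choosing a real polynomial $f$ of degree at most $m+1$ with $f(0)=0$ and $f(1)=1$.

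Let $\Sigma\subset\C$ be the set of eigenvalues of $2T-I$ over all finite-dimensional linear problems in the class at ratio $\kappa$. Put
\begin{equation}\label{Z}
Z(\zeta)=1+\frac2\rho\Big(\frac1{f(\zeta)}-1\Big).
\end{equation}
Suppose that $|\zeta|<1$ and that $Z(\zeta)\in\Sigma$ has eigenvector $e$. Then the real and imaginary parts of $\zeta^{-n}e$ are orbits of \eqref{alg}, and one of them is unbounded. Hence
\begin{equation}\label{omit}
\text{for convergent parameters, $Z$ omits $\Sigma$ on the open unit disc.}
\end{equation}

Since $Z(0)=\infty$ and $Z(1)=1$, the map $Z$ has to pass the point $\sigma$. We shall see that $\Sigma$ leaves only a narrow channel there. For $\kappa=\kappa_*-\varepsilon$, put
\[
\lambda=2^{-3/4}\sqrt\varepsilon,\qquad\text{so that}\qquad k=\sigma^2-\lambda^2/\sqrt2 .
\]
The channel is approximately $\{\sigma+u+iv:|v|<h(u)\}$, with $h$ as follows.
\begin{center}
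\renewcommand{\arraystretch}{2}
\begin{tabular}{cccc}
\toprule
class & $h(u)$ & $\Lambda(\xi)$ & $L_\lambda$\\
\midrule
$\cM$ & $\dfrac{u^2+\lambda^2}{\sqrt2\,\sigma^2}$ & $\dfrac{\pi\sigma^2}{\sqrt2\,\lambda}\arctan\dfrac\xi\lambda$ & $\dfrac{\pi^2\sigma^2}{\sqrt2\,\lambda}$\\
$\cS$ & $\sqrt{\dfrac2\sigma(u^2+\lambda^2)}$ & $\dfrac{\pi}{2\phi}\arsinh\dfrac\xi\lambda$ & $\dfrac\pi\phi\log\dfrac1\lambda$\\
\bottomrule
\end{tabular}
\end{center}
The function $\Lambda$ approximately straightens the channel into a strip of width $\pi$. For fixed $u_1<0<u_2$ we have $\Lambda(u_2)-\Lambda(u_1)\sim L_\lambda$ as $\lambda\downarrow0$. In this notation, \eqref{main} says that $\log\mem\sim L_\lambda$ for each class.

We treat the two classes together, with $h,\Lambda,L_\lambda$ taken from the table. We often use the identities $\sigma^2-1=2\sigma$ and $\sigma+1=\sqrt2\sigma$.

\subsection{Convergence Analysis}

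\noindent In this subsection $\rho=1$ and $\alpha\in(0,1/10)$ is fixed. A value $t$ of $f$ corresponds to the value $\tau=2/t-1$ of $Z$, and $\tau=\sigma$ corresponds to $t_*=2-\sqrt2$. Put
\[
\xi(t)=\sigma^2(t-t_*)=\xi_1+i\xi_2.
\]
For $r>0$, let $\Omega$ be the compact set of all $t$ in the rectangle $-r\le\re t\le1$, $|\im t|\le r$ such that
\begin{align}
&|\xi_2|\le(1-\alpha)h(\xi_1),\label{O1}\\
&\re(1-t)\ge6|1-t|^2\quad\text{if }\re t>0.9.\label{O2}
\end{align}

Let $p=(p_A,p_B,p_C)\in\C^3$, and let $y,g,b,c$ be arbitrary vectors in the complexification of $H$, whose inner product is linear in the first argument. Using the linear formulas \eqref{pairs}, define
\[
Q_p(y,g,b,c)=\re\sum_{M\in\{A,B,C\}}p_M\langle a_M,a_M^*\rangle .
\]
The first lemma finds weights that make this form negative over almost the whole width of the channel.

\begin{lem}\label{lem:weights}
There are $r\in(0,1/10)$ and $K>0$, depending only on $\alpha$ and the class, with the following property. For each $\lambda\in(0,r)$ there are $\mu>0$ and a smooth map $t\mapsto p(t)\in\C^3$ on the above rectangle such that:
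\begin{itemize}
\item[\rm(a)] $p(\bar t)=\overline{p(t)}$, $p(1)=(1,1,1)$, $\re p_M\ge1/K$, and the partial derivatives of $p$ of order at most $3$ are bounded by $K$. For the class $\cM$, the map $p$ is real.
\item[\rm(b)] For all $t\in\Omega$ and all vectors $x,b,c$,
\[
Q_{p(t)}\big(tx,(2-t)x,b,c\big)\le-\mu|1-t|^2\|x\|^2 .
\]
\end{itemize}
\end{lem}

\begin{proof}
Take $p=(1-id,\ \nu+i\nu',\ q)$ with $d,\nu,\nu'$ real and $q>0$. The maximum of $Q_p$ over $c$ is
\begin{equation}\label{Qstar}
\re\big(p_A\langle b+g,b-g\rangle+p_B\langle y+b,y-b\rangle\big)+\frac kq\|q(y+b)-p_A(b+g)\|^2.
\end{equation}
If $t\ne0$, then $g=\tau y$, and \eqref{Qstar} equals $Q_1\|y\|^2+Q_2\|b\|^2+2\re(Q_3\langle y,b\rangle)$. Here, with $E_1=q-p_A\tau$ and $E_2=q-p_A$,
\[
Q_1=\nu-|\tau|^2+\frac kq|E_1|^2,\qquad Q_2=1-\nu+\frac kq|E_2|^2,\qquad Q_3=\frac kqE_1\overline{E_2}-id\tau-i\nu'.
\]
When $\nu$ is chosen so that $Q_1=Q_2$, this form is negative definite exactly if $Q_1+Q_2+2|Q_3|<0$. Write $\tau=U+iv$ and $U=\sigma+u$. We shall use the identity
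\begin{equation}\label{Gamma}
\Gamma:=U^2-1-k\frac{(U-1)^2}U=\frac{U-1}U\Big(u^2+\frac{U-1}{\sqrt2}\lambda^2\Big).
\end{equation}

\emph{Weights near $t_*$.} In this step $o(1)$ refers to $(u,v,\lambda)\to0$. We have $|v|=|\xi_2|(1+o(1))$ and $u=-\xi_1+O(|\xi|^2)$. So \eqref{O1} implies $|v|\le(1-\alpha/2)h$, where $h=h(u)$, once $\xi$ and $\lambda$ are small. By \eqref{Gamma}, $\Gamma=(\sqrt2/\sigma+o(1))(u^2+\lambda^2)$. If $q=U+q'$ with $q'=o(1)$, then
\[
Q_1+Q_2=-\Gamma-v^2+(2\sigma+o(1))q'+(\sigma+o(1))(|E_1|^2+d^2).
\]

For $\cM$, take $d=\nu'=0$ and $q'=-h$. Then $\Gamma=(2\sigma+o(1))h$, $E_1=-h-iv$ and $E_2=\sqrt2+o(1)$. Thus
\[
Q_1+Q_2+2|Q_3|=2\sigma\Big(\sqrt{2(h^2+v^2)}-2h\Big)+o(h)<0.
\]

For $\cS$, take $d=v/(\sigma+1)$ and $q'=(1+3/\sqrt2)d^2$, and choose $\nu'$ so that $Q_3$ is real. Then
\[
E_1=(1/\sqrt2-1)d^2-id(1-u),\qquad E_2=q-1+id .
\]
Hence $Q_3=-\sqrt2\sigma d^2+dv+o(d^2)=o(d^2)$. Since $\Gamma=(1/\sqrt2+o(1))h^2$ and $v^2=2\sigma^2d^2$,
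\[
Q_1+Q_2+2|Q_3|=\frac{v^2-h^2}{\sqrt2}+o(h^2)<0.
\]

In both cases $p$ is a smooth function of $(u,v,\lambda)$ near the origin, where it equals $(1,\sigma^2,\sigma)$. It is conjugated when $v$ changes sign. So (b) holds with these weights on the part of $\Omega$ that lies in a fixed closed disc around $t_*$, for all small $\lambda$. The constant $\mu$ exists by compactness.

\emph{Weights near $1$.} For $p=(1,1,1)$, the expression \eqref{Qstar} equals
\[
-4\big(\re(1-t)-k|1-t|^2\big)\|x\|^2.
\]
As $k<\sigma^2<6$, condition \eqref{O2} gives (b) for $\re t>0.9$.

\emph{Weights elsewhere.} The form $Q_p$ increases with $k$, so we may take $k=\sigma^2$. Let $d=\nu'=0$. For real $t\in(0,1)\setminus\{t_*\}$, take $q=\tau$ and $\nu=\tau^2-\Gamma/2>0$. Then $Q_3=0$ and $Q_1=Q_2=-\Gamma/2<0$. For $t=0$, take $q=2k$ and $\nu$ large. In each case \eqref{Qstar} is negative definite in $(x,b)$. With the same constant weights, it remains so in a complex neighbourhood of $t$.

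Finally, cover $[0,1]$ by an interval around $t_*$, by $(0.9,1.1)$, and by finitely many intervals of the third kind that do not contain $1$. Combine the weights by a smooth partition of unity in $\re t$ that does not depend on $\lambda$. Since $Q_p$ is real-linear in $p$, both (a) and (b) hold when $r$ is small enough.
\end{proof}

\noindent The next lemma passes to nonlinear problems. It is essential that $\beta_0$ does not depend on $\lambda$.

\begin{lem}\label{lem:criterion}
There is $\beta_0>0$, depending only on $\alpha$ and the class, such that the following holds for $\lambda\in(0,r)$. Let $f$ be a real polynomial with $f(0)=0$, $f(1)=1$ and $f'(1)>0$. Suppose that, for $0<|\omega|\le\pi$,
\[
f(e^{i\omega})\in\Omega\setminus\{1\}\qquad\text{and}\qquad\Big|\omega^j\frac{d^j}{d\omega^j}f(e^{i\omega})\Big|\le\beta_0\quad(j=1,2,3).
\]
Then $\sum_n\|x_{n+1}-x_n\|^2<\infty$ for every problem in the class and all starting points.
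\end{lem}

\begin{proof}
\emph{Multipliers.} Apply Lemma \ref{lem:fourier} to $\varphi_M(\omega)=p_M(f(e^{i\omega}))$. By Lemma \ref{lem:weights}(a) and the chain rule, a small enough $\beta_0$ makes the $l$-th Fourier coefficient of $|1-e^{i\omega}|\varphi_M$ negative and of exact order $l^{-2}$, for all $l\ne0$. The coefficients of the smooth function $\varphi_M$ are $O(l^{-2})$. So for some $\nu_0>0$,
\[
\Pi_M(\omega):=(|1-e^{i\omega}|+\nu_0)\varphi_M(\omega)=\nu_0+\sum_{l\ne0}\nu_{M,l}(1-e^{il\omega}),\qquad 0\le\nu_{M,l}=O(l^{-2}).
\]
For the class $\cM$, the function $\Pi_M$ is real and even, so $\nu_{M,l}=\nu_{M,-l}$. From now on, constants may depend on $f$ and $\lambda$.

\emph{A family of problems.} Let $y^*\in\Fix T$ and $w^*=J_By^*$. Translate the arguments of $A,B,C$ by $w^*$, and subtract from their values the constants $w^*-y^*-Cw^*$, $y^*-w^*$ and $Cw^*$, respectively. This preserves the class and translates the iterates $x_n$ by $y^*$. We may therefore assume $R_A0=R_B0=C0=0$.

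For $\chi\in[0,1]$, let $T_\chi$ be the operator obtained by replacing $R_A,R_B,C$ with $\chi R_A,\chi R_B,\chi C$. The new problem is in the same class. For $\cS$ this holds because a convex combination of proximal maps is a proximal map \cite{Mor}, and $I/2$ is a proximal map. By \eqref{bcg},
\[
T_0=I/2,\qquad T_1=T,\qquad \|T_\chi y-T_{\chi'}y\|=O(|\chi-\chi'|\,\|y\|).
\]
Consider sequences that vanish for $n<0$ and satisfy
\begin{equation}\label{loop}
\tilde x_n=T_\chi y_n,\qquad y_n=\sum_{j\ge1}f_j\tilde x_{n-j}+e_n .
\end{equation}
The input $e$ determines the solution recursively. Method \eqref{alg} is the case $\chi=1$, $\tilde x_n=x_{n+1}$, with an input supported in $\{0,\dots,m\}$ that encodes the starting points.

\emph{An a priori estimate.} Suppose that $e,y\in\ell^2$. Let $g_n,b_n,c_n$ be given by \eqref{bcg} for the $\chi$-problem. Their norms are $O(\|y_n\|)$. With $\hat y(\omega)=\sum_ny_ne^{in\omega}$, put
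\[
\cQ(y,g,b,c)=\frac1{2\pi}\int_{-\pi}^\pi Q_{\Pi(\omega)}(\hat y,\hat g,\hat b,\hat c)\,d\omega .
\]
By Parseval's identity this equals
\[
\sum_M\Big(\nu_0\sum_n\langle a_{M,n},a_{M,n}^*\rangle+\sum_{l\ne0}\nu_{M,l}\sum_n\langle a_{M,n}-a_{M,n-l},a_{M,n}^*\rangle\Big).
\]
Lemma \ref{lem:lag} and $\|b_n\|\le\chi\|y_n\|$ give $\cQ(y,g,b,c)\ge\nu_0(1-\chi^2)\|y\|_{\ell^2}^2$.

The transforms of $y-e$ and $g+e$ are $f(e^{i\omega})$ and $2-f(e^{i\omega})$ times the transform of $\tilde x$. Also, $|1-f(e^{i\omega})|/|1-e^{i\omega}|$ is bounded below. So Lemma \ref{lem:weights}(b) gives $\cQ(y-e,g+e,b,c)\le-\mu'D^2$, where $D^2=\sum_n\|\tilde x_n-\tilde x_{n-1}\|^2$ and $\mu'>0$ does not depend on $\chi$. Hence
\begin{equation}\label{apriori}
\nu_0(1-\chi^2)\|y\|_{\ell^2}^2+\mu'D^2\le\mathcal E:=\cQ(y,g,b,c)-\cQ(y-e,g+e,b,c).
\end{equation}
Each term of $\mathcal E$ pairs $e$ with one of $y,g,b,c,e$ through a convolution kernel of size $O((1+|l|)^{-2})$.

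\emph{Solutions are square summable for $\chi<1$.} Fix $\chi_1<1$. Since $\mathcal E=O(\|e\|_{\ell^2}(\|y\|_{\ell^2}+\|e\|_{\ell^2}))$, estimate \eqref{apriori} provides $K_1$ such that $\|y\|_{\ell^2}\le K_1\|e\|_{\ell^2}$ whenever $\chi\le\chi_1$ and $y\in\ell^2$.

Call $\chi$ stable if every $e\in\ell^2$ gives $y\in\ell^2$. The value $0$ is stable, because $|f|<2$ on the unit circle. Let $\chi\le\chi_1$ be stable. Truncating the input shows that $\|y\|_N\le K_1\|e\|_N$ for every input, where $\|\cdot\|_N$ is the $\ell^2$ norm over $n\le N$. A solution for $\chi'$ is a solution for $\chi$ with the input changed by $\sum_jf_j(T_{\chi'}y_{n-j}-T_\chi y_{n-j})$. Therefore
\[
\|y\|_N\le K_1\|e\|_{\ell^2}+O(|\chi-\chi'|)\|y\|_N .
\]
So every $\chi'$ within a fixed distance of $\chi$ is stable. In finitely many steps, all of $[0,\chi_1]$ is stable.

\emph{The limit $\chi\to1$.} Fix the finitely supported input of \eqref{alg}. Since $\|\tilde x_n\|\le\sqrt{n+1}\,D$, we have $\|y_n\|=O(1+\sqrt{n+1}\,D)$. As $\sum_l(1+|l|)^{-3/2}<\infty$, it follows that $\mathcal E=O(1+D)$, uniformly in $\chi<1$. By \eqref{apriori}, $D$ is bounded uniformly in $\chi<1$. Each $\tilde x_n$ depends continuously on $\chi$, so $D<\infty$ also for $\chi=1$.
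\end{proof}

\begin{lem}\label{lem:filter}
For all small $\lambda$, there is a polynomial $f$ satisfying the hypotheses of Lemma \ref{lem:criterion}, with
\[
\log\deg f\le\Big(\frac{1+\alpha}{1-3\alpha}+o(1)\Big)L_\lambda\qquad(\lambda\downarrow0).
\]
\end{lem}

\begin{proof}
Let $\beta>0$ be sufficiently small in terms of $\alpha,r,\beta_0$, and independent of $\lambda$. Implied constants in this proof depend only on $\alpha$. Define
\[
F(t)=\frac t\beta+\frac{1+\alpha}{1-3\alpha}\big(\Lambda(\xi(t))-\Lambda(\xi(0))\big),\qquad L=F(1)\sim\frac{1+\alpha}{1-3\alpha}L_\lambda .
\]
With principal branches, $F$ is holomorphic off the slits $\xi_1=0$, $|\xi_2|\ge\lambda$. The real and imaginary parts of $\Lambda(\xi)$ have the signs of $\xi_1$ and $\xi_2$.

\emph{Inverting $F$.} Let $\mathbb S=\{s:|\im s|<(1+\alpha)\pi/2\}$ and $W=F^{-1}(\mathbb S)$. On $W$ we have $|\im t|<\pi\beta$ and $|\im\Lambda|<(1-3\alpha)\pi/2$. We claim that
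\begin{equation}\label{inW}
|\xi_2|\le(1-2\alpha)h(\xi_1)\quad\text{on }W,
\end{equation}
and that the boundary values of $|\im F|$ on the slits are at least $\pi$.

For $\cM$,
\[
|\im\Lambda|=\frac{\pi\sigma^2}{2\sqrt2\,\lambda}\artanh\frac{2\lambda|\xi_2|}{\lambda^2+|\xi|^2}\ge\frac\pi2\cdot\frac{\sqrt2\sigma^2|\xi_2|}{\lambda^2+|\xi|^2}.
\]
Since $\xi_2=O(\beta)$ on $W$, this gives \eqref{inW}. On the slits it gives
\[
|\im F|\ge\frac{|\xi_2|}{\sigma^2\beta}+\frac{\sigma^2}{|\xi_2|}\ge\frac2{\sqrt\beta}.
\]
For $\cS$, a point of $W$ has $\xi=\lambda\sinh(s_1+is_2)$ with $|s_2|<(1-3\alpha)\phi$. Thus $\xi_2^2\le(\lambda^2+\xi_1^2)\tan^2s_2$, and \eqref{inW} follows from convexity of the tangent. On the slits, $|\im\Lambda|=\pi^2/(4\phi)>\pi$. This proves the claim.

Moreover, $|F(t)|\to\infty$ as $t\to\infty$ in $W$. Hence $F:W\to\mathbb S$ is proper, and it takes all values equally often. Non-real points have non-real images, and $F'>0$ on $\R$. So the value $0$ is taken exactly once, and $F$ has a holomorphic inverse $\Phi:\mathbb S\to W$. Since $|\im\Phi|<\pi\beta$, the derivatives $\Phi',\Phi'',\Phi'''$ are $O(\beta)$ on $|\im s|\le\pi/2$.

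\emph{A filter with infinite memory.} Put $\vartheta=1-e^{-L}$ and
\[
\tilde f(\zeta)=\Phi\big(-\log(1-\vartheta\zeta)\big).
\]
Then $\tilde f(0)=0$, $\tilde f(1)=1$ and $\tilde f'(1)=(e^L-1)/F'(1)$, which tends to $+\infty$ as $\lambda\downarrow0$.

Let $|\omega|\le\pi$, $s=-\log(1-\vartheta e^{i\omega})$ and $t=\Phi(s)$. We have $-\log2\le\re s\le L$, $|\im s|<\pi/2$, and $d^js/d\omega^j=O(|\omega|^{-j})$ for $j=1,2,3$. So $t$ lies within $O(\beta)$ of $[0,1]$, it satisfies \eqref{inW}, and $\omega^j\,d^jt/d\omega^j=O(\beta)$.

Suppose that $\re t\ge0.89$. Write $1-t=t_1+it_2$ and $L-s=s_1+is_2$. The number
\[
e^{L-s}=1+(e^L-1)(1-e^{i\omega})
\]
has real part at least $1$. Hence $s_1\ge-\log\cos s_2\ge s_2^2/2$, and also $|L-s|\ge\log(1+|1-e^{i\omega}|)$. In this region $F'=1/\beta+O(1)$ and $F''=O(1)$, so
\[
s_2=t_2\big(1/\beta+O(1)\big),\qquad s_1=t_1\big(1/\beta+O(1)\big)+O(t_2^2).
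\]
It follows that $t_2^2\le3\beta t_1$. As $t_1\le0.11$, we obtain
\begin{equation}\label{near1}
\re(1-t)\ge7|1-t|^2,\qquad |1-t|\ge\tfrac\beta2\log(1+|1-e^{i\omega}|).
\end{equation}

\emph{Truncation.} The function $\Phi(-\log(1-\zeta))$ has imaginary part bounded by $\pi\beta$ on the unit disc, so its Taylor coefficients have modulus at most $2\pi\beta\le1$. Thus the coefficients of $\tilde f$ satisfy $|\tilde f_j|\le\vartheta^j$. Let $N=\lceil L^2e^L\rceil$ and
\[
f(\zeta)=\tilde f(\zeta)+\sum_{j>N}\tilde f_j(\zeta-\zeta^j).
\]
This is a real polynomial of degree at most $N$, with $f(0)=0$ and $f(1)=1$.

On the unit circle, $f-\tilde f$ and its first three derivatives in $\omega$ are $O(e^{-L^2/2})$. This is $o(\lambda^2)$, while $h$ is at least a constant times $\lambda^2$. So \eqref{inW} implies \eqref{O1} for $f$. The difference $f-\tilde f$ vanishes at $\omega=0$ and has even real part. It is therefore $o(1)|\omega|$, and its real part is $o(1)\omega^2$. So \eqref{near1} implies \eqref{O2} for $f$, and $f(e^{i\omega})\ne1$ for $\omega\ne0$. The remaining hypotheses hold because $\beta$ is small. Finally, $\log N\sim L$.
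\end{proof}

\begin{thm}\label{thm:upper}
For each of the classes $\cM,\cS$ and each $\kappa<\kappa_*$, there are $m$ and $\theta_1,\dots,\theta_m\in\R$ such that \eqref{alg} with $\rho=1$ satisfies conclusions {\rm(i)--(iii)} of Lemma \ref{lem:weak} for every problem in the class and all starting points. As $\kappa\uparrow\kappa_*$, one can take $\log m\le(1+o(1))L_\lambda$.
\end{thm}

\begin{proof}
For $\kappa$ near $\kappa_*$, combine \eqref{filter} with Lemmas \ref{lem:filter}, \ref{lem:criterion} and \ref{lem:weak}, and then let $\alpha\downarrow0$. Parameters that work at one ratio work at all smaller ratios.
\end{proof}

\section{Extremal Examples}\label{sec:ex}

\noindent The next two examples show that, for each class, $\Sigma$ has the following property.
\begin{quote}
(P) For every $\alpha>0$ there is $r>0$ such that, if $0<\lambda\le r$, then $\Sigma$ contains all points $\sigma+u+iv$ with $|u|\le r$ and $(1+\alpha)h(u)\le|v|\le r$.
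\end{quote}
Since $\Sigma$ is closed under conjugation, we may take $v>0$. In both examples we use the angle $\psi=\pi/4+\psi'$ with $\psi'=u/(\sqrt2\sigma^2)$.

\begin{exm}[Monotone operators in $\R^2$]\label{ex:mon}
Identify $\R^2$ with $\C$. Multiplication by $C\ne0$ is $1/\kappa$-cocoercive exactly when $\re(1/C)\ge1/\kappa$. Put $R=2k(1-\cos\psi)$ and take
\[
R_B=-e^{i\psi},\qquad C=\frac{2R}{1-e^{-i\psi}},\qquad R_A\in\C,\quad|R_A|\le1 .
\]
Then $\re(1/C)=1/\kappa$, and \eqref{bcg} gives $2T-I=e^{i\psi}(R+(R-1)R_A)$. So $\Sigma$ contains the closed disc with centre $Re^{i\psi}$ and radius $R-1=\sigma+o(1)$.

The lowest point of this disc has real part $R\cos\psi=\sigma+\sqrt2\sigma\psi'+O(u^2+\lambda^2)$. Its imaginary part is
\[
1-R(1-\sin\psi)=1-k(\sqrt2\cos\psi'-1)^2=\frac{\lambda^2}{\sqrt2\sigma^2}+\sqrt2\sigma\psi'^2+o(u^2+\lambda^2).
\]
Above the point $\sigma+u$, the lower boundary of the disc therefore has height
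\[
\frac{\lambda^2}{\sqrt2\sigma^2}+\sqrt2\sigma\psi'^2+\frac{(u-\sqrt2\sigma\psi')^2}{2\sigma}+o(u^2+\lambda^2)=(1+o(1))h(u).
\]
This proves (P) for $\cM$.
\end{exm}

\begin{exm}[Two planes and a convex quadratic in $\R^4$]\label{ex:cvx}
Identify $\R^4$ with $\C^2$. Let $A$ and $B$ be the normal cones of the complex lines spanned by $e_A=(\cos\frac\psi2,\sin\frac\psi2)$ and $e_B=(\cos\frac\psi2,-\sin\frac\psi2)$. Let
\[
C=\frac\kappa2\begin{pmatrix}1+q_1&-iq_2\\ iq_2&1-q_1\end{pmatrix},\qquad q_1,q_2\in\R,\quad q_1^2+q_2^2\le1 .
\]
This matrix is Hermitian with spectrum in $[0,\kappa]$, so the problem is in $\cS$. We have
\[
e_A^*Ce_B=\kappa\big(\Delta-\sin^2\tfrac\psi2\big),\qquad\text{where}\quad\Delta=\tfrac12(1+q_1+iq_2\sin\psi).
\]
Here $J_A,J_B$ are orthogonal projections and $T=J_AJ_B+(I-J_A)(I-J_B)-J_ACJ_B$. Computing in an orthonormal basis containing $e_B$ gives
\[
\det(T-I)=\sin^2\psi,\qquad\operatorname{tr}(T-I)=-2\sin^2\psi-(e_A^*Ce_B)\cos\psi .
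\]
So $\tau=1+2s$, with $s\ne0$, is an eigenvalue of $2T-I$ exactly when
\begin{equation}\label{eig}
\kappa\Delta\cos\psi=-\frac{(s-\sin\psi)^2}s-2\sin\psi\,(1+\sin\psi)\Big(1-\frac\kappa{\kappa(\psi)}\Big),
\end{equation}
where $\kappa(\psi)=4(1+\sin\psi)/(\cos\psi\tan\frac\psi2)$.

We have $\kappa(\pi/4)=\kappa_*$ and $(\log\kappa(\psi))'=\sec\psi-\csc\psi$. Hence $\kappa(\psi)=\kappa_*(1+\sqrt2\psi'^2+O(|\psi'|^3))$. Let $\tau=\sigma+u+iv$ with $v\ge(1+\alpha)h(u)$. As $v\to0$, the right side of \eqref{eig} is $O(v^2)$, and its real part is
\[
\frac{\sqrt2}4\Big(v^2-(u-\sqrt2\psi')^2-4\sigma\psi'^2-\frac{2\lambda^2}\sigma\Big)+o(v^2)=\frac{\sqrt2}4\big(v^2-h(u)^2\big)+o(v^2).
\]
Solving \eqref{eig} for $q_1,q_2$, we find that $1+q_1$ is positive and of exact order $v^2$, while $q_2=O(v^2)$. Thus $q_1^2+q_2^2\le1$ for small $v$. This proves (P) for $\cS$.

For $\kappa=\kappa_*$, the choice $\psi=\pi/4$, $\Delta=0$, $s=1/\sqrt2$ solves \eqref{eig}. Hence $\sigma\in\Sigma$ for both classes whenever $\kappa\ge\kappa_*$.
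\end{exm}

\begin{thm}\label{thm:lower}
For each of the classes $\cM,\cS$, no parameters are convergent at a ratio $\kappa\ge\kappa_*$. As $\kappa\uparrow\kappa_*$, parameters that are convergent at ratio $\kappa$ must have $\log m\ge(1-o(1))L_\lambda$.
\end{thm}

\begin{proof}
Take convergent parameters and put $N=m+1$. The problem $A=B=C=0$ shows that $1\in\Sigma$. By \eqref{omit}, the polynomial $P=1-f$ has no zero in the open unit disc. In particular, $f<1$ on $[0,1)$. Between the last zero of $f$ in $[0,1)$ and the point $1$, the function $Z$ is continuous, exceeds $1$, and runs from $+\infty$ to $1$. So $Z$ takes the value $\sigma$, and Example \ref{ex:cvx} proves the first assertion.

\emph{The degree limits the hyperbolic length.} Let $\zeta_1$ be the last point of $(0,1)$ with $Z(\zeta_1)=3$, and choose $\zeta_2\in(\zeta_1,1)$ with $Z(\zeta_2)=2$. On $[\zeta_1,1]$ we have $1\le Z\le3$ and
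\[
P=\frac{\rho(Z-1)}{2+\rho(Z-1)}\le2P(\zeta_2).
\]
If $|\zeta'|\ge1$ and $0\le\zeta<1$, then $\re(\zeta-\zeta')^{-1}\le(1+\zeta)^{-1}\le1$. One zero of $P$ is $1$, so
\[
\frac{P'(\zeta)}{P(\zeta)}\le N-\frac1{1-\zeta}\qquad(0\le\zeta<1).
\]
Put $\zeta_3=\max\{\zeta_1,1-1/N\}$. If $\zeta_3<\zeta_2$, integration over $[\zeta_3,\zeta_2]$ gives $(1-\zeta_3)/(1-\zeta_2)\le2e$. The same bound is trivial if $\zeta_3\ge\zeta_2$. Since $1-\zeta_1\le N(1-\zeta_3)$, we obtain
\begin{equation}\label{length}
\int_{\zeta_1}^{\zeta_2}\frac{2\,d\zeta}{1-\zeta^2}\le\log(4eN).
\end{equation}

\emph{The channel limits the speed.} For $r>0$, let $I_r=[-r,r]$ for the class $\cM$, and let $I_r=\{u:\lambda/r\le|u|\le r\}$ for the class $\cS$. We claim that for each $\alpha>0$ there is $r\in(0,0.4)$ with the following property. If $\lambda\le r$, if $Z$ is any meromorphic function on the unit disc that omits $\Sigma$, and if $u=Z(\zeta)-\sigma\in I_r$ at a real point $\zeta$, then
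\begin{equation}\label{speed}
\Lambda'(u)\,|Z'(\zeta)|\le\frac{2(1+\alpha)}{1-\zeta^2}.
\end{equation}
Suppose not, and take counterexamples $Z_j,u_j,\lambda_j$ with $r_j\to0$. After composing with automorphisms of the disc, we may assume that $\zeta=0$.

For $\cM$, put $Y_j=(Z_j-\sigma-u_j)/h(u_j)$. By (P), each compact subset of $\{|\im Y|>1\}$ is omitted by $Y_j$ for large $j$. By Montel's theorem, a subsequence converges to a meromorphic $Y$ with $Y(0)=0$. By Hurwitz's theorem and the open mapping theorem, $Y$ maps into the strip $|\im Y|<1$. The Schwarz lemma gives $|Y'(0)|\le4/\pi$. Since $\Lambda'=\pi/(2h)$, this contradicts the failure of \eqref{speed}.

For $\cS$, put $Y_j=(Z_j-\sigma)/u_j$ and note that $\lambda_j/u_j\to0$. By (P), each compact subset of $\{|\im Y|>|\re Y|\tan\phi\}$ is eventually omitted. A limit $Y$ has $Y(0)=1$ and connected image, so it maps into the sector $|\arg Y|<\phi$. Hence $|Y'(0)|\le4\phi/\pi$. Since $\Lambda'(u)\le\pi/(2\phi|u|)$, this is again a contradiction, and the claim follows.

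On $[\zeta_1,\zeta_2]$, the function $Z-\sigma$ takes every value in $I_r$. So \eqref{length} and \eqref{speed} give
\[
(1+\alpha)\log(4eN)\ge\int_{I_r}\Lambda'(u)\,du\sim L_\lambda\qquad(\lambda\downarrow0).
\]
As $\alpha$ is arbitrary, the proof is complete.
\end{proof}

\noindent Theorems \ref{thm:upper} and \ref{thm:lower} prove \eqref{main}. Since $\mem_\cM$ and $\mem_\cS$ are nondecreasing, the two relations can be inverted.

\begin{cor}
Let $\kappa_m^\cM$ and $\kappa_m^\cS$ be the suprema of the ratios at which some parameters with $m$ inertial terms are convergent on $\cM$ and on $\cS$. As $m\to\infty$,
\[
\kappa_*-\kappa_m^\cM\sim\frac{\sqrt2\,\pi^4\sigma^4}{(\log m)^2},\qquad\kappa_*-\kappa_m^\cS=m^{-2\phi/\pi+o(1)},
\]
where $2\phi/\pi=0.470\ldots$.
\end{cor}

\noindent We end with an explicit bound for the two-step method of \cite{IJS}.

\begin{prop}
Let $m=2$, $0\le\theta_1<1$, $\theta_2\le0$ and $\rho>0$. If these parameters are convergent on $\cM$ at ratio $\kappa$, then $\kappa<2+\sqrt7=4.645\ldots$.
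\end{prop}

\begin{proof}
We may assume $k>1$. We first show that $\Sigma$ contains every $\tau\ne1$ near $1$ with $\re\frac2{\tau-1}=k-1$, that is, with $|\tau|^2-1=k|\tau-1|^2$. Choose $b\in\C$ with $|b|=1$ and $\re((\tau-1)\bar b)=-k|\tau-1|^2/2$, and put $c=k(1-\tau)$. Direct expansion gives $\re((1+b)\bar c)=|c|^2/(2k)$ and $|\tau+c|=|b-c|$. So
\[
R_B=b,\qquad C=\frac{2c}{1+b},\qquad R_A=\frac{\tau+c}{b-c}
\]
define a problem in $\R^2$ at ratio $\kappa$, and $2T-I=\tau$ by \eqref{bcg}.

Put $d=-\theta_2$ and $a=1-\theta_1+d$, so that $0\le d<a$. As $s\to0$,
\[
\frac2{Z(e^{-s})-1}=\rho\Big(\frac1{as}+c_0+O(s)\Big),\qquad c_0=\frac{3a-2+2d}{2a^2}-1 .
\]
Suppose that $\rho c_0<k-1$. Fix a small $\im s>0$ and increase $\re s$ from $0$ to $\im s$. The real part of the left side crosses $k-1$ at some $\re s>0$, which contradicts \eqref{omit}. Therefore $0<k-1\le\rho c_0$.

Since $d<a$, we have $c_0\le(5a-2)/(2a^2)-1\le9/16$. Since $c_0>0$, we have $\theta_1+d=1-a+2d>2a^2-4a+3\ge1$. Hence $f(-1)=-(1+2\theta_1+2d)<-3$, and $1/f$ takes every value in $(-\infty,-1/3]$ on $(-1,0)$. With $A=B=0$ and scalar $C\in[0,\kappa]$, condition \eqref{omit} now forces $\rho\kappa<4/3$. Thus $\kappa(\kappa-4)\le4\rho\kappa c_0<3$.
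\end{proof}

\section{Final Remarks}\label{sec:fin}

\noindent We have found the exact leading term of the logarithm of the memory that constant inertia needs as the step size approaches its limit, for monotone inclusions and for convex minimization. The difference between the two classes has a geometric cause. At the limiting step size, the gap in the set of eigenvalues closes as a cusp in the first case, and as a wedge of opening $2\phi$ in the second. Correspondingly, subdifferentials allow non-real multipliers, which certify the wider region.

The results concern parameters that do not depend on $n$, with inertia applied to $\{x_n\}$ as in \eqref{alg}. They do not cover adaptive parameters or separate extrapolation of $w_n$ and $z_n$. Our constructions use very long memory, and we make no claim that they are faster than methods with a small step size. The exact values of $\kappa_m^\cM$ and $\kappa_m^\cS$ for fixed $m\ge2$ are not determined here.

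\begin{thebibliography}{99}

\bibitem{AKW} A. Alacaoglu, D. Kim and S. J. Wright, Revisiting inexact fixed-point iterations for min-max problems: stochasticity and structured nonconvexity, arXiv:2402.05071.

\bibitem{AT} F. J. Arag\'on-Artacho and D. Torregrosa-Bel\'en, A direct proof of convergence of Davis--Yin splitting algorithm allowing larger stepsizes, \emph{Set-Valued Var. Anal.} 30 (2022); arXiv:2108.01318.

\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.

\bibitem{DP} M. N. Dao and H. M. Phan, An adaptive splitting algorithm for the sum of two generalized monotone operators and one cocoercive operator, \emph{Fixed Point Theory Algorithms Sci. Eng.} (2021), Article 16.

\bibitem{DY} D. Davis and W. Yin, A three-operator splitting scheme and its optimization applications, \emph{Set-Valued Var. Anal.} 25 (2017), 829--858.

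\bibitem{HRY} X. Huang, E. K. Ryu and W. Yin, Tight coefficients of averaged operators via scaled relative graph, arXiv:1912.01593.

\bibitem{IJS} O. S. Iyiola, L. O. Jolaoso and Y. Shehu, Three-operator splitting method with two-step inertial extrapolation, arXiv:2410.01099.

\bibitem{LYR} J. Lee, S. Yi and E. K. Ryu, Convergence analyses of Davis--Yin splitting via scaled relative graphs, arXiv:2207.04015.

\bibitem{LRP} L. Lessard, B. Recht and A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, \emph{SIAM J. Optim.} 26 (2016), 57--95.

\bibitem{MR} A. Megretski and A. Rantzer, System analysis via integral quadratic constraints, \emph{IEEE Trans. Automat. Control} 42 (1997), 819--830.

\bibitem{Mor} J.-J. Moreau, Proximit\'e et dualit\'e dans un espace hilbertien, \emph{Bull. Soc. Math. France} 93 (1965), 273--299.

\bibitem{NV} W. Niethammer and R. S. Varga, The analysis of $k$-step iterative methods for linear systems from summability theory, \emph{Numer. Math.} 41 (1983), 177--206.

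\bibitem{PL} C. Poon and J. Liang, Geometry of first-order methods and adaptive acceleration, arXiv:2003.03910.

\bibitem{WB} J. C. Willems and R. W. Brockett, Some new rearrangement inequalities having application in stability analysis, \emph{IEEE Trans. Automat. Control} 13 (1968), 539--549.

\bibitem{YR} S. Yi and E. K. Ryu, Convergence analyses of Davis--Yin splitting via scaled relative graphs II: convex optimization problems, arXiv:2211.15604.

\bibitem{ZF} G. Zames and P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, \emph{SIAM J. Control} 6 (1968), 89--108.

\end{thebibliography}

\end{document}
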